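\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sys}{\mathcal{S}}
\newcommand{\po}{\mathit{po}}
\newcommand{\src}{\mathit{src}}
\newcommand{\mb}{\mathit{mb}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\CG}{\mathit{CG}}
\newcommand{\asTr}{\mathrm{asTr}}
\newcommand{\sTr}{\mathrm{sTr}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\snd}[1]{{!}#1\,}
\newcommand{\rcv}[1]{{?}#1\,}

\title{On Checking $k$-Synchronizability of Finite-State Message Passing
Programs by Vertex Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-state processes that communicate through unbounded FIFO
mailboxes. Such a system is $k$-synchronizable if each of its computations can
be rearranged into phases in which at most $k$ messages are sent and then some
of them are received. Bouajjani, Enea, Ji and Qadeer stated that
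$k$-synchronizability, and reachability over such computations, are
PSPACE-complete. Their argument turned out to be flawed, and the later decision
procedures rely on several special-purpose automata or on logic over graphs of
bounded tree-width. We give a short, self-contained proof. A nondeterministic
program builds the graph of a candidate computation using a linear number of
pointers. A single operation, vertex elimination, checks both that the
candidate is executable and that it is a violation. The proof covers the two
standard formalizations of the notion, weak and strong, with $k$ written in
binary or infinite. It also shows that deciding whether some finite $k$ works
is PSPACE-complete.
\end{abstract}

\section{Introduction}

Many concurrent programs consist of processes that interact only by leaving
messages in each other's mailboxes. A mailbox is a FIFO queue of unbounded
capacity. This is enough to make reachability undecidable, even for
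finite-state processes~\cite{BZ}.

Bouajjani, Enea, Ji and Qadeer~\cite{BEJQ} proposed to explore only the
computations that can be rearranged into \emph{$k$-exchanges}. In a
$k$-exchange, at most $k$ messages are sent, then some of them are received,
and the others are never received. Nothing is lost if all computations of the
system can be rearranged in this way, and the system is then called
\emph{$k$-synchronizable}. Their main theorem~\cite[Theorem~3]{BEJQ} says that
for finite-state systems, both the restricted reachability problem and
$k$-synchronizability are PSPACE-complete.

The upper bounds have proved delicate. Di Giusto, Laversa and
Lozes~\cite{DLL20} found errors in the semantics and in the decision procedure
of~\cite{BEJQ}. Their repair uses a system instrumented with a relay process, a
deduction system for dependencies, summary nodes, and separate automata for
causal delivery, for feasibility and for violations. Bollig et
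al.~\cite{Bollig} derived decidability from general results on logic and
special tree-width, without a PSPACE bound. Delpy, Muscholl and
Sutre~\cite{DMS} obtained PSPACE bounds through a series of automata
constructions. They treat the \emph{strong} notion, where the rearranged
computation must itself obey the mailbox discipline. The \emph{weak} notion
of~\cite{DLL20} does not ask for this.

In this paper, we prove the theorem for both notions at once by an elementary
argument. As in~\cite{BEJQ}, we look for a shortest violation, which is a
sequence of exchanges followed by one receive. We generate all candidates of
this shape as graphs, without trying to keep them executable. Two things remain
to be tested. The candidate is executable when its graph is \emph{acyclic}. It
is a violation when some set of events that does not fit into an exchange is
\emph{strongly connected} in a second graph.

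The simplification is that these two tests are essentially the same. To
\emph{eliminate} a vertex is to delete it after joining its predecessors to its
successors. When the vertices of a graph are eliminated in any order,
acyclicity and strong connectivity can both be read off from the neighbourhood
of each vertex at the moment it disappears. For $n$ processes, our generator
points to $O(n)$ vertices at a time, and all the others can be eliminated on
the fly. This one fact about graphs replaces the instrumented system and the
special-purpose automata. The only results we use without proof are Savitch's
theorem and the PSPACE-hardness of automata intersection.

The number $k$ enters only through a counter. Hence it may be written in binary
or be infinite, and a pumping argument decides whether some finite $k$ works.
Appendix~\ref{app:B} transfers the main theorem to the unrepaired semantics, as
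it is described in the text of~\cite{BEJQ}. It also explains why we do not
follow to the letter one clause of the rule displayed there.

\section{Motivating examples}\label{sec:examples}

We describe a computation by listing the actions of each process. We write
$\snd{a}$ and $\rcv{a}$ for the send and the receive of a message $a$, and
$\snd{u^q}$ for a send to $q$ that is never received. First, consider
\begin{equation}\label{ex:bad}
p:\ \snd{a}\snd{c}\rcv{d} \qquad\qquad q:\ \snd{d}\rcv{a}\snd{b^p}\rcv{c}.
\end{equation}
It can be executed in the order
$\snd{d}\snd{a}\snd{c}\rcv{a}\snd{b}\rcv{c}\rcv{d}$. It cannot be cut into
exchanges of any size: if $\rho(x)$ were the index of the exchange containing
$x$, we would have $\rho(d)\le\rho(a)<\rho(b)\le\rho(c)\le\rho(d)$. Without the
final $\rcv{d}$, it splits into four exchanges $d,a,b,c$. So one late receive
creates a cycle of constraints, and this is what we must detect.

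Second, a sequence of exchanges need not be executable. The following example
is from~\cite{DLL20}:
\[
p:\ \snd{u^q}\snd{a}\qquad p':\ \snd{b}\snd{c}\qquad
q':\ \rcv{a}\rcv{b}\qquad q:\ \rcv{c}.
\]
It splits into the exchanges $u,a,b,c$. However, the mailbox of $q'$ forces $a$
to be sent before $b$. Then $u$ enters the mailbox of $q$ before $c$ and blocks
it.

Third, a sequence of exchanges may be executable only in a very different
order:
\[
p:\ \snd{a_1}\cdots\snd{a_j}\snd{c}\qquad
q':\ \snd{u^q}\rcv{a_1}\cdots\rcv{a_j}\qquad q:\ \rcv{c}.
\]
This splits into the exchanges $u,a_1,\ldots,a_j,c$. Yet every execution sends
$c$ before $u$, so all the $a_i$ are pending at the same time. This example
separates the weak notion from the strong one. It also shows why we test
executability on a graph, instead of running the system with small buffers.

\section{Message passing systems}\label{sec:systems}

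We fix a set $\mathbb{P}$ of $n$ processes and a finite set of payloads. The
action $\mathrm{send}(p,q,v)$ is performed by $p$ and has destination $q$ and
payload $v$. The action $\mathrm{rec}(q,v)$ is performed by $q$. A
\emph{system} $\Sys=((L_p,\delta_p,l_p^0)\mid p\in\mathbb{P})$ gives each
process $p$ a finite set of states, transitions labeled by actions of $p$, and
an initial state. Thus all our systems are finite-state. We write $|\Sys|$ for
the size of the description of $\Sys$.

An \emph{execution} is a finite sequence of actions with two properties. The
actions of each process label a path from its initial state. The $i$-th receive
of a process $q$, if it exists, comes after the $i$-th send to $q$ and has the
same payload. These two actions are said to \emph{match}.

\smallskip\noindent
{\bf Traces.}
A \emph{trace} $t=(A,\po,\src)$ is a finite set $A$ of \emph{events}, labeled
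by actions, with two relations. The \emph{program order} $\po$ is the union,
over all processes, of a strict total order on the events of that process. The
relation $\src$ consists of \emph{matching} pairs $(s,r)$, labeled
$\mathrm{send}(p,q,v)$ and $\mathrm{rec}(q,v)$. Every receive is in exactly one
pair and every send in at most one. Traces are taken up to isomorphism, and no
acyclicity is assumed. An execution $e$ has an evident trace $\tr(e)$, and
$\asTr(\Sys)$ is the set of traces of executions of $\Sys$. A trace is
\emph{locally correct} if the events of each process, in program order, label a
path from its initial state.

\smallskip\noindent
{\bf Mailbox Order.}
For sends $s,s'$ with the same destination, let $(s,s')\in\mb$ if $s$ is
matched, and $s'$ is either unmatched or received after $s$. Let $H(t)$ be the
directed graph $(A,\po\cup\src\cup\mb)$. An ordering of events \emph{respects}
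a relation if it lists $x$ before $y$ whenever it lists both and $(x,y)$ is in
the relation. The following fact is standard~\cite{Bollig,DMS,DLL20}. Its
proof, like all our proofs, is in the appendices.

\begin{lemma}\label{lem:exec}
Let $t$ be a locally correct trace. An ordering of its events is an execution
with trace $t$ iff it respects $\po\cup\src\cup\mb$. Hence $t\in\asTr(\Sys)$
iff $H(t)$ is acyclic.
\end{lemma}

\section{Synchronizability}

Let $k\in\{1,2,\ldots\}\cup\{\infty\}$. A \emph{$k$-schedule} of a trace is an
ordering $e_1\cdots e_m$ of its events that respects $\po$, and in which each
block $e_i$, called an \emph{exchange},
\begin{itemize}
\item consists of at most $k$ sends followed by receives,
\item contains both or neither of any two matching events, and
\item respects $\mb$, i.e., is FIFO when started from empty mailboxes.
\end{itemize}
The schedule is \emph{strong} if the whole ordering respects $\mb$. For a
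locally correct trace, this means that the schedule is an execution.

\begin{definition}
A trace in $\asTr(\Sys)$ is \emph{weakly $k$-synchronous} if it has a
$k$-schedule, and \emph{strongly $k$-synchronous} if it has a strong one. The
system $\Sys$ is weakly (strongly) \emph{$k$-synchronizable} if every trace in
$\asTr(\Sys)$ is weakly (strongly) $k$-synchronous.
\end{definition}

The introduction of~\cite{BEJQ} describes the strong notion, and the formal
semantics of~\cite{BEJQ}, as repaired in~\cite{DLL20}, gives the weak one.
\emph{From now on we fix either of the two and omit the adverb.}

\section{Characterizing Synchronous Traces}\label{sec:char}

The \emph{conflict graph} $\CG(t)$ has the events of $t$ as vertices. Its edges
are $\po\cup\src\cup\src^{-1}$, together with $\mb$ in the strong case. A set
of events is \emph{$k$-bad} if it contains more than $k$ sends, or a receive
$r$ and a send $s$ with $(r,s)\in\po$. The next statement is the
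characterization of~\cite{BEJQ} as corrected in~\cite{DLL20}. See
\cite{Bollig,DMS} for the strong case.

\begin{theorem}\label{th:char}
A trace $t\in\asTr(\Sys)$ is $k$-synchronous iff no strongly connected
component of $\CG(t)$ is $k$-bad.
\end{theorem}

\section{Checking Synchronizability}\label{sec:check}

By Lemma~\ref{lem:exec} and Theorem~\ref{th:char}, we are looking for a locally
correct trace $t$ such that $H(t)$ is acyclic and $\CG(t)$ has a $k$-bad
component. We restrict the shape of $t$, generate the traces of that shape, and
test the two conditions on the fly.

\subsection{Borderline Violations}

Following~\cite{BEJQ,DLL20}, a \emph{borderline violation} is an execution
$e\cdot r$, with $r$ a receive, such that $\tr(e)$ is $k$-synchronous and
$\tr(e\cdot r)$ is not.

\begin{lemma}\label{lem:border}
A system that is not $k$-synchronizable has a borderline violation.
\end{lemma}

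\subsection{Generating Borderline Violations}

The nondeterministic program in Figure~\ref{fig:gen} builds a graph $G$. Its
vertices are events and a few kinds of \emph{dummies}, and its edges have kind
$\po$, $\src$ or $\mb$. The program does not depend on $k$.

Each round produces one exchange, message by message. A process $p$ does all
its sends of the round before its receives. So we guess its state
\texttt{mid[p]} between the two, as in~\cite{DMS,DLL21}, grow the two parts
separately at \texttt{snd[p]} and \texttt{rcv[p]}, and join them when the round
ends. The matched sends to $q$ are chained at \texttt{box[q]}, and the dummy
\texttt{gate[q]} separates them from the unmatched ones. One message may be set
aside in \texttt{late} and received at the very end.

\begin{figure}[t]
\small
\begin{verbatim}
append(x, a):                         // a is an action of process p
  choose a transition (state(x), a, l) of p
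  y := new event with label a and state l
  add a po-edge x -> y;  x := y

deliver(s, x):                        // s is labeled send(p,q,v)
  append(x, rec(q,v));  add a src-edge s -> x
  add an mb-edge box[q] -> s;  box[q] := s

 1  late := none
 2  for all p: snd[p] := new dummy with the initial state of p
 3             box[p] := new dummy;  gate[p] := new dummy
 4  repeat any number of times                        // a round
 5    for all p: rcv[p] := mid[p] := new dummy with any state of p
 6    repeat any number of times                      // a message
 7      choose p, q, v;  append(snd[p], send(p,q,v))
 8      either deliver(snd[p], rcv[q])                // received now
 9      or     add an mb-edge gate[q] -> snd[p]       // never
10      or     require late = none;  late := snd[p]   // at the end
11    for all p: require state(snd[p]) = state(mid[p])
12               add a po-edge snd[p] -> mid[p];  snd[p] := rcv[p]
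13  if late is a send to some q: deliver(late, snd[q])
14  for all q: add an mb-edge box[q] -> gate[q]
\end{verbatim}
\caption{The generator. The parameter \texttt{x} is passed by reference. A run
is abandoned when a choice is impossible or a requirement fails. It is
\emph{complete} when it finishes line~14.}
\label{fig:gen}
\end{figure}

Let $G^c$ be obtained from $G$ by adding the reverse of every $\src$-edge and,
in the weak case, deleting the $\mb$-edges.

\begin{lemma}\label{lem:gen}
\textup{(a)} In a complete run, the $\po$-edges and $\src$-edges define a
locally correct trace $t$. The graph $G$ is acyclic iff $H(t)$ is, and an event
reaches another in $G^c$ iff it does so in $\CG(t)$.

\textup{(b)} The trace of every borderline violation is generated by a complete
run.
\end{lemma}

\subsection{Detecting Violations by Vertex Elimination}

Let $x$ be a vertex of a finite directed graph $D$, in which loops are allowed.
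\emph{Eliminating} $x$ gives the graph $D/x$: add an edge $u\to w$ whenever
$u\to x\to w$, possibly with $u=w$, and then delete $x$. Suppose that all the
vertices are eliminated one after the other, in any order. Call a vertex
\emph{looping} if it has a loop when its turn comes. Call it \emph{extremal}
if, at that moment, it has no edge from another vertex or no edge to another
vertex.

\begin{lemma}\label{lem:elim}
The graph $D$ is acyclic iff no vertex is looping. It is nonempty and strongly
connected iff exactly one vertex is extremal.
\end{lemma}

The procedure $\Search(k)$ runs the generator and guesses, for each new vertex,
whether to \emph{mark} it. It accepts a complete run when
\begin{enumerate}
\item[(1)] $G$ is acyclic,
\item[(2)] the marked vertices induce a nonempty strongly connected subgraph of
$G^c$, and
\item[(3)] the marked events form a $k$-bad set.
\end{enumerate}
It tests (1) and (2) by Lemma~\ref{lem:elim}, eliminating each vertex as soon
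as no variable points to it.

\begin{theorem}\label{th:search}
A finite-state system $\Sys$ is $k$-synchronizable iff $\Search(k)$ has no
accepting run. The procedure needs $O(n^2+n\log|\Sys|)$ bits of memory, whose
evolution does not depend on $k$, and, if $k$ is finite, a counter of marked
sends that stops at $k+1$.
\end{theorem}

\section{Decidability results}\label{sec:dec}

The \emph{reachability problem under the $k$-synchronous semantics} is the
following. Given $\Sys$, $k$ and a state $l$ of a process $p$, is there a
$k$-synchronous trace in which the events of $p$ label a path from $l_p^0$ to
$l$?

\begin{theorem}\label{th:main}
For finite-state systems, in both the weak and the strong sense, reachability
under the $k$-synchronous semantics and $k$-synchronizability are
PSPACE-complete. The upper bounds hold when $k$ is part of the input, in binary
or equal to $\infty$. The lower bounds hold for every fixed $k$.
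\end{theorem}

In~\cite{BEJQ}, the existence of a suitable $k$ is considered only for
flow-bounded systems. Without that restriction, it is known to be decidable in
the weak case~\cite{DLL21} and PSPACE-complete in the strong case~\cite{DMS}.
Both results follow by pumping a run of $\Search$.

\begin{theorem}\label{th:exists}
In both the weak and the strong sense, deciding whether a finite-state system
is $k$-synchronizable for some finite $k$ is PSPACE-complete.
\end{theorem}

\section{Related Work}

Exchanges, the use of conflict graphs to analyse them, borderline violations,
and the ring of processes in our lower bound all come from~\cite{BEJQ}. That
strongly connected components must be used instead of cycles, and that
executability is an acyclicity condition, was shown in~\cite{DLL20}. We claim
no novelty for Lemmas~\ref{lem:exec} and~\ref{lem:border} or for
Theorem~\ref{th:char}, and prove them only to be self-contained. The difficult
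part of~\cite{DLL20} is to test these conditions with finite memory, and this
is the part that we replace.

Reading an exchange of unbounded size one message at a time, with a guessed
middle state, is an idea of~\cite{DLL21} that is also central to~\cite{DMS}.
Both papers then construct a dedicated automaton for the exchanges that cannot
be split, and~\cite{DLL21} needs a further one for causal delivery. Our
procedure never decomposes a trace into indecomposable parts. It guesses one
set of vertices, and the same test applies whether this set lies inside a round
or spans many rounds through the late message. We are not aware of earlier
PSPACE upper bounds for weak synchronizability when $k$ is binary, infinite or
unknown.

The closest work in spirit is~\cite{Bollig}, which was extended to other
communication models in~\cite{DFLL}. It observes that synchronous traces and
minimal violations have bounded special tree-width, and then applies decision
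procedures for MSO logic or propositional dynamic logic. Our generator can be
seen as an explicit linear decomposition of width $O(n)$, and
Lemma~\ref{lem:elim} takes the place of the logic. Automata over path
decompositions of execution graphs have also been used for robustness against
weak memory models~\cite{KSAP}.

Vertex elimination in directed graphs is classical~\cite{RT}. It has been used
to encode acyclicity and reachability in propositional logic~\cite{RR}, and
bypassing finished nodes is how conflict graphs are summarized when monitoring
serializability~\cite{FM}. Our contribution is the observation that this
operation, applied to the graphs of Figure~\ref{fig:gen}, is all that the upper
bounds require.

\appendix

\section{Proofs of Sections~\ref{sec:systems} and~\ref{sec:char}}

\begin{proof}[of Lemma~\ref{lem:exec}]
An ordering is an execution with trace $t$ iff it respects $\po$ and $\src$
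and, for all $q$ and $i$, the $i$-th receive of $q$ is paired by $\src$ with
the $i$-th send to $q$. The last condition says that the matched sends to $q$
are listed in the order of their receives, and before the unmatched ones. This
is what it means to respect $\mb$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:char}]
Take a $k$-schedule of $t$, strong in the strong case. The index of the
exchange never decreases along an edge of $\CG(t)$, so every component lies
inside one exchange. No subset of an exchange is $k$-bad.

Conversely, suppose that no component is $k$-bad, and fix an execution $e$ with
trace $t$. List the components in a topological order. Within each, list the
sends and then the receives, both in the order of $e$. Each block has at most
$k$ sends, and matching events share a block. Consider a pair of $\po\cup\mb$
inside a block. If it consists of two sends or two receives, it is respected
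because $e$ respects it. If it goes from a send to a receive, it is respected
by construction. It cannot go from a receive to a send, since it would then be
in $\po$ and the block would be $k$-bad. Finally, the edges of $\CG(t)$ between
different blocks go forward. So we have a $k$-schedule, which is strong in the
strong case. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:check}}

\begin{proof}[of Lemma~\ref{lem:border}]
Take a shortest execution whose trace is not $k$-synchronous. It is nonempty,
say $e\cdot a$, and $\tr(e)$ is $k$-synchronous. If $a$ were a send, it would
be unmatched and last on its process, so no pair of $\po\cup\mb$ would start at
$a$. Appending $a$, as a new exchange, to a (strong) $k$-schedule of $\tr(e)$
would give one of $\tr(e\cdot a)$. Hence $a$ is a receive. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:gen}]
(a) The $\po$-edges form one path for each process $p$. It starts at the dummy
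of line~2. For each round, it goes through the sends of $p$, the dummy
\texttt{mid[p]}, and the receives of $p$. It may end with the receive of
line~13. Let $\po$ be the order of the events along these paths. An edge into
an event follows a transition with the label of that event. An edge into a
dummy leaves the state unchanged, by line~11. So $t$ is locally correct.

The receives of a process $q$ lie on its path in the order of their creation.
Therefore the $\mb$-edges added for $q$ form a path from a dummy, through the
matched sends to $q$ in the order of their receives, to \texttt{gate[q]},
together with an edge from \texttt{gate[q]} to each unmatched send to $q$.

Thus a pair of events is in $\mb$ iff it is joined by a nonempty path of
$\mb$-edges, and likewise for $\po$. Every dummy meets edges of only one kind,
and no cycle consists of dummies alone. Cutting paths and cycles at their
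events now gives the claims about $G$ and $G^c$.

(b) Let $e\cdot r$ be a borderline violation, $s$ the send matching $r$, and
$e_1\cdots e_m$ a $k$-schedule of $\tr(e)$. For each process, fix a path from
its initial state labeled by its actions in $e\cdot r$. In round $i$, generate
the sends of $e_i$ in order. Take line~8 for those matched in $\tr(e)$, line~10
for $s$, and line~9 for the others. Since $e_i$ respects $\mb$, the receives of
each process are created in program order. Choose the transitions along the
fixed paths, and give \texttt{mid[p]} the state that $p$ reaches after
$e_1\cdots e_{i-1}$ and its sends in $e_i$. Then all requirements hold, the
rounds produce $\tr(e)$, and line~13 adds $r$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:elim}]
For $u,w\neq x$, there is a nonempty walk from $u$ to $w$ in $D$ iff there is
one in $D/x$. This has two consequences. First, $D$ is acyclic iff $x$ has no
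loop and $D/x$ is acyclic. Second, if $D$ has at least two vertices, then $D$
is strongly connected iff $D/x$ is strongly connected and $x$ has an edge from
another vertex and an edge to another vertex. Both claims follow by induction,
since the vertex eliminated last is always extremal. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:search}]
\emph{Correctness.}
Let an accepting run generate $t$. By (1) and Lemmas~\ref{lem:gen}(a)
and~\ref{lem:exec}, we have $t\in\asTr(\Sys)$. By (2) and
Lemma~\ref{lem:gen}(a), the marked events lie in one component of $\CG(t)$,
which is $k$-bad by (3). So $t$ is not $k$-synchronous, by
Theorem~\ref{th:char}.

Conversely, suppose that $\Sys$ is not $k$-synchronizable. By
Lemmas~\ref{lem:border} and~\ref{lem:gen}(b), some complete run generates a
trace $t\in\asTr(\Sys)$ that is not $k$-synchronous. Then $G$ is acyclic and
$\CG(t)$ has a $k$-bad component. Marking the component of $G^c$ that contains
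it makes the run accept.

\emph{Memory.}
Call a vertex \emph{live} while a variable points to it. At any time $O(n)$
vertices are live, so their names can be drawn from a pool of size $O(n)$.
Edges are added only between live vertices, and a vertex that has died never
becomes live again.

We maintain two graphs, one for $G$ and one for the marked part of $G^c$. When
a vertex dies, we eliminate it from each graph that contains it. At the end we
eliminate all remaining vertices. Eliminating $x$ commutes with adding new
vertices and with adding edges that do not touch $x$. So we find the same
looping and extremal vertices as if the whole graphs had been built first. By
Lemma~\ref{lem:elim}, one flag decides (1), and a count that stops at two
decides (2). The two graphs take $O(n^2)$ bits. The labels, states and marks of
the live vertices, and the variables of the program, take $O(n\log|\Sys|)$
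bits.

For (3), we count the marked sends. Moreover, a receive of $p$ precedes a send
of $p$ in $\po$ iff it was created in an earlier round. So we record, for each
process, whether it has a marked receive in the current round and whether it
has one in an earlier round. We raise a flag when a process of the latter kind
performs a marked send. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:dec}}\label{app:dec}

We use two classical results. Nondeterministic polynomial space equals
PSPACE~\cite{Savitch}, and so is closed under complement. It is PSPACE-hard to
decide whether given finite automata $A_1,\ldots,A_m$ accept a common
word~\cite{Kozen}.

\begin{proof}[of Theorem~\ref{th:main}]
\emph{Upper bounds.}
For synchronizability, apply Theorem~\ref{th:search}. For reachability, call a
run of the generator \emph{$k$-bounded} if
\begin{itemize}
\item it never takes line~10 and has at most $k$ messages per round, and
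\item it never takes line~8 for a destination $q$ after taking line~9 for $q$
in the same round (weak case) or at any earlier time (strong case).
\end{itemize}
A counter and $n$ bits enforce this. Write each round of a complete $k$-bounded
run as its sends followed by its receives, in order of creation. This gives a
(strong) $k$-schedule of the generated trace. Conversely, given a (strong)
$k$-schedule of a locally correct trace and any choice of local paths, the
construction in Lemma~\ref{lem:gen}(b), with no late message, gives a
$k$-bounded run. So it suffices to guess a complete $k$-bounded run in which
\texttt{snd[p]} ends with state $l$, and to test (1) as before.

\emph{Lower bounds.}
Given $A_1,\ldots,A_m$ over $\Sigma$, arrange processes $p_0,\ldots,p_m$ in a
ring, and let $\#\notin\Sigma$. Process $p_0$ repeatedly sends a symbol of
$\Sigma\cup\{\#\}$ to $p_1$ and waits for it to come back. When $\#$ comes
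back, it enters a state $\mathit{goal}$. For $i\ge1$, process $p_i$ repeatedly
receives a letter, takes a transition of $A_i$ on it, and forwards it. In an
accepting state it may instead receive $\#$, forward it, and stop.

Only one symbol circulates, so in every execution each send is either followed
at once by its receive or is the last action. Hence every execution is a strong
$1$-schedule. The state $\mathit{goal}$ is reachable iff the automata accept a
common word. This proves hardness of reachability for every $k$.

Now add a process $q$ that initially waits for a message. Let $p_0$ send this
message from $\mathit{goal}$, after which $p_0$ and $q$ behave as $p$ and $q$
in example~\eqref{ex:bad} of Section~\ref{sec:examples}. If $\mathit{goal}$ is
unreachable, the system is still strongly $1$-synchronizable. Otherwise it has
a trace with no $\infty$-schedule. This proves hardness of
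$k$-synchronizability for every $k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:exists}]
The last reduction gives hardness. By Theorem~\ref{th:search}, we can compute
in polynomial time a binary number $N=2^{O(n^2+n\log|\Sys|)}$ that bounds the
number of configurations of $\Search$ when the counter is ignored. We claim
that if $\Sys$ is not $N$-synchronizable, then it is not $k$-synchronizable for
any finite $k$. The upper bound then follows from Theorem~\ref{th:main} with
$k=N$.

Take an accepting run of $\Search(N)$. If a marked receive precedes a marked
send in $\po$, the run is accepting for every $k$. Otherwise it marks more than
$N$ sends, so the same configuration occurs just after two of these markings.
Repeating the part of the run between them does not change the final
configuration, so (1) and (2) still hold. It makes the number of marked sends
as large as we wish. Hence $\Search(k)$ accepts for every finite $k$. \qed
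\end{proof}

\section{The Semantics with Blocking Sets}\label{app:B}

The formal semantics of~\cite{BEJQ} does not test executability. It filters
schedules using sets $B(q)$ of processes from which $q$ may no longer receive.
Nothing above depends on this semantics, but the theorem is easily transferred
to it.

For a $k$-schedule $e_1\cdots e_m$, let $B_0(q)=\emptyset$. Obtain $B_i(q)$
from $B_{i-1}(q)$ by adding the processes that, in $e_i$, perform an unmatched
send to $q$ or receive a message from a member of $B_{i-1}(q)$. The schedule is
\emph{admitted} if no $e_i$ contains a matched send to a process $q$ from a
member of $B_{i-1}(q)$. Let $\sTr_k(\Sys)$ be the set of locally correct traces
that have an admitted $k$-schedule. It may contain traces that are not
executable, such as the second example of Section~\ref{sec:examples}.

\begin{theorem}
For finite-state systems, and with $k$ as in Theorem~\ref{th:main},
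reachability over $\sTr_k(\Sys)$ and deciding whether
$\asTr(\Sys)=\sTr_k(\Sys)$ are PSPACE-complete.
\end{theorem}

\begin{proof}
The weak $k$-bounded runs of Appendix~\ref{app:dec} can maintain $B_{i-1}$ and
$B_i$ in $O(n^2)$ bits, and so can be restricted to generate exactly
$\sTr_k(\Sys)$. Testing the final state decides reachability. Testing whether
$G$ has a cycle decides whether $\sTr_k(\Sys)\not\subseteq\asTr(\Sys)$.

The inclusion $\asTr(\Sys)\subseteq\sTr_k(\Sys)$ is just weak
$k$-synchronizability, because every $k$-schedule of a trace $t\in\asTr(\Sys)$
is admitted. Indeed, by induction on $i$, each $p\in B_i(q)$ has an event in
$e_1\cdots e_i$ that is reachable in $H(t)$ from an unmatched send $u$ to $q$.
A matched send $s$ from $p$ to $q$ in a later exchange would close a cycle,
since $(s,u)\in\mb$.

The reductions are unchanged. In the ring, an unmatched message leaves no
process able to send, so the two semantics agree until $\mathit{goal}$ is
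reached. \qed
\end{proof}

Our definition follows the explanation in the text of~\cite{BEJQ}, as does the
account in~\cite{DLL20}. The rule displayed in~\cite{BEJQ} departs from that
text in two details. First, it bounds the length of an exchange by $2k$,
instead of its number of sends by $k$. To accommodate this, count events
instead of sends throughout. Second, it propagates $B$ even along messages that
are never received. For $k=1$, this would reject the trace
\[
p:\ \snd{u^q}\rcv{a}\snd{w^{p'}}\rcv{b}\qquad
p':\ \snd{a}\snd{b}\snd{c}\qquad q:\ \rcv{c},
\]
whose messages must be scheduled in the order $u,a,w,b,c$, so that $w$ puts
$p'$ into $B(q)$ and $c$ is refused. This trace is executable and its messages
have no cyclic conflict, so it is $1$-synchronous according
to~\cite[Theorem~1]{BEJQ}. We therefore regard the second detail as a slip, and
make no claim about that variant of the rule.

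\end{document}
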